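# Semi-Parametric Elimination for Many-Armed Bandits with Independent or Correlated Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $N$ arms in which each expected reward is a linear function of $d$ features plus a bias of size at most $\epsilon_{\max}$. Ou et al. (2019) bounded the Bayesian regret by $\tilde O(\sqrt N^{1-\alpha}d^{\alpha}\sqrt T)$, which amounts to paying $\epsilon_{\max}\sqrt d\,T$ for the biases. The best general bounds for misspecified linear bandits pay the same price. We show that the factor $\sqrt d$ can be removed unless the biases are strongly correlated.

For independent centered biases with arbitrary unknown distributions, our algorithm, *Semi-Parametric Elimination* (SPE), has Bayesian regret $\tilde O(\sqrt{dT})+O(\epsilon_{\max}T)$. This improves the earlier bound to $\tilde O(\sqrt N^{1-\alpha}d^{\alpha-1/2}\sqrt T)$, which is optimal. For a general prior, let $\sigma^2$ be the operator norm of the conditional second-moment matrix of the biases. A variant of SPE has regret $\tilde O(d\sqrt T+\epsilon_{\max}T+d^{1/4}\sigma^{1/2}T^{3/4})$. With a lower bound, this determines up to logarithmic factors the pairs $\sigma\ge\epsilon_{\max}$ for which the rate of Ou et al. is attainable.

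## 1 Introduction

In a stochastic bandit problem, an agent pulls one of $N$ arms in each of $T$ rounds and observes a noisy reward. It has to find good arms while losing little on poor ones. In recommendation and advertising the arms are items, and there may be far more of them than the agent can try.

Two standard approaches are available. Multi-armed bandit algorithms estimate each arm separately and have regret of order $\sqrt{NT}$, which is useless for very large $N$. Linear bandit algorithms share information through $d$ features and have regret $\tilde O(\sqrt{dT})$, provided that the features explain the rewards exactly. The semi-parametric model of Ou et al. (2019) lies between the two: it adds to the linear part an arm-specific bias of size at most $\epsilon_{\max}$. For $d\le\sqrt N$ and $\alpha\in[0,1]$, put

$$M=N^{1-\alpha}d^{2\alpha}\in[d^2,N],\qquad \epsilon_0=\sqrt{M/(dT)}. \tag{1}$$

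Their main theorem gives Bayesian regret $\tilde O(\sqrt{MT})$ when $\epsilon_{\max}\le\epsilon_0$. Thus the bias is amplified by $\sqrt d$. This amplification is essentially unavoidable for worst-case biases (Lattimore, Szepesvári, and Weisz 2020). However, the generative model of Ou et al. draws the expected rewards independently around the linear part, while their bound uses only the size of the biases.

In this paper we find out how much the randomness of the biases is worth. There are three results.

- **Independent biases are not amplified.** One policy, which knows neither the prior nor $\epsilon_{\max}$, has regret $\tilde O(\sqrt{dT})+O(\epsilon_{\max}T)$. For $\epsilon_{\max}\le\epsilon_0$ this is $\tilde O(\sqrt{MT/d})$.
- **A second-moment bound can replace independence.** The rate $\tilde O(\sqrt{MT})$ remains attainable for biases as large as $\sqrt d\,\epsilon_0$, even if each centered bias is arbitrarily correlated with $M/d$ others.
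- **Both statements are sharp** up to logarithmic factors, even for an agent that knows the prior.

These gains do not require most biases to be small. Every bias may have magnitude $\epsilon_{\max}$.

The difficulty is selection. A bandit algorithm uses past rewards to choose the arms on which it fits its model, so their biases need not average out. Under independence, we avoid this by never fitting twice on the same arm. Under a second-moment bound, the biases already seen may determine all the others. We then perturb the fitted model and compare the run, by a change of measure, with a run that has no biases.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithms. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Most work on misspecified linear bandits treats the biases as fixed. Ghosh, Chowdhury, and Gopalan (2017) showed that optimal linear bandit algorithms can suffer linear regret. Lattimore, Szepesvári, and Weisz (2020) proved the bound $\tilde O(\sqrt{dT}+\epsilon_{\max}\sqrt d\,T)$ for phased elimination. Building on Du et al. (2020), they also showed that the amplification is necessary in the worst case, up to logarithms. To our knowledge, the minimum of their bound and $\sqrt{NT}$ is the best order previously available for the classes of priors studied here. Foster et al. (2020) obtained the same bias term for changing action sets and unknown $\epsilon_{\max}$. Better bounds are known when the biases shrink with the gaps (Liu et al. 2024) and for kernels with suitable spectral structure (Maran and Szepesvári 2026). We assume neither.

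Bayesian analyses with arm-specific random effects usually take a Gaussian prior known to the agent (Zhu and Kveton 2022; Aouali, Kveton, and Katariya 2023). For a Gaussian prior with independent biases of variance $s^2$, a bound $\tilde O(\sqrt{dT}+sT)$ can be read off from the Gaussian process analysis of Russo and Van Roy (2014). We claim no novelty for that case. Our results need no distributional form, and the second needs no independence.

We borrow several tools:

- Elimination in phases is standard (Even-Dar, Mannor, and Mansour 2006; Lattimore and Szepesvári 2020).
- Our regression sets are the rectangular maximum-volume submatrices of Mikhalev and Oseledets (2018).
- Adding noise to limit selection effects comes from adaptive data analysis (Dwork et al. 2015; Russo and Zou 2016).
- Charging a failed phase at the scale of the surviving gaps appears in Auer and Ortner (2010) and Wang (2026).
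- Robust means of importance-weighted rewards were used by Camilleri et al. (2021).

## 3 Problem Formulation

Arm $i\in\{1,\dots,N\}$ has a known feature vector $\mathbf x_i\in\mathbb R^d$, where $2\le d\le N$. A prior generates a parameter $\theta\in\mathbb R^d$ and a bias vector $\boldsymbol\epsilon\in\mathbb R^N$. The expected rewards are

$$r_i=\mu_i+\epsilon_i,\qquad \mu_i=\theta^\top\mathbf x_i .$$

We assume $|r_i|\le1$ and $|\epsilon_i|\le\epsilon_{\max}$ almost surely. In the upper bounds, $\theta$ may be a latent variable or a fit to the expected rewards.

Pulling arm $i$ returns $r_i$ plus a draw from a centered 1-sub-Gaussian distribution, which may depend on $i$. These draws are independent of each other and of $(\theta,\boldsymbol\epsilon)$. Other constant scales are handled by rescaling. Let $r^*=\max_i r_i$, and call $r^*-r_i$ the *gap* of arm $i$. The horizon $T$ is known. If $i_t$ is the arm pulled in round $t$, then

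$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T(r^*-r_{i_t}).$$

We call a prior *independent* if, given $\theta$, the biases are independent and have mean zero. Their distributions may differ between arms and may depend on $\theta$. This is the hierarchical process in Section 4 of Ou et al. (2019), with its distributions left unspecified.

A general prior has *correlation level at most* $\sigma$ if

$$\mathbb E\,\big\|\mathbb E[\boldsymbol\epsilon\boldsymbol\epsilon^\top\mid\theta]\big\|_{\rm op}\le\sigma^2. \tag{2}$$

Every prior satisfies (2) with $\sigma^2=N\epsilon_{\max}^2$. Suppose that, given $\theta$, the biases are centered and each is correlated with at most $\kappa$ others. Bounding row sums shows that $\sigma^2=(\kappa+1)\epsilon_{\max}^2$ suffices. In particular, centered uncorrelated biases have level at most $\epsilon_{\max}$.

Throughout, $\Lambda=\lceil\log_2(2NT)\rceil$, and $\tilde O$ hides powers of $\Lambda$. The letters $C$ and $c$ denote positive absolute constants. We write $a$ for the first arm that maximizes $\mu_i$. It depends only on $\theta$, and

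$$r^*-r_i\le\mu_a-\mu_i+2\epsilon_{\max}\quad\text{for every } i. \tag{3}$$

## 4 Semi-Parametric Elimination

SPE keeps two sets of candidate arms. Arms in the *parametric set* have never been pulled and are judged by regression. Arms in the *pool* are judged by their own rewards. In each phase, a few arms move from the parametric set to the pool and supply the regression data for that phase.

These arms are chosen as follows. Let $A$ be a set of arms and $u\ge2d$ an integer. If $|A|\le u$, the *$u$-core* of $A$ is $A$ itself. Otherwise it is a subset $S$ of size $u$, together with weight vectors $\mathbf w_i\in\mathbb R^N$ for $i\in A\setminus S$. The weight vectors are supported on $S$, span a space of dimension at most $d$, and satisfy

$$\sum_{j\in S}w_{ij}\mathbf x_j=\mathbf x_i,\qquad\|\mathbf w_i\|^2\le 3d/u. \tag{4}$$

Lemma 1 constructs cores. We fix a deterministic construction, so a core depends only on $A$ and $u$.

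For an integer $m\ge3d$, define

$$\Delta_\ell=2^{-\ell},\qquad n_\ell=8\Lambda/\Delta_\ell^2,\qquad \tau_\ell^2=\frac{m}{3dn_\ell}.$$

**Algorithm 1: Semi-Parametric Elimination**

Start with the parametric set $A_1=\{1,\dots,N\}$ and the pool $Q=\emptyset$. For $\ell=1,2,\dots$:

1. Compute the $m$-core $S_\ell$ of $A_\ell$ and add it to $Q$.
2. Pull every $j\in Q$ exactly $n_\ell$ times. Let $y_j$ be the average of these rewards, and let $y^*=\max_{j\in Q}y_j$.
3. Draw $\mathbf g_\ell\sim\mathcal N(\mathbf 0,\mathbf I_N)$. For $i\in A_\ell\setminus S_\ell$, set $\hat\mu_i=\sum_{j\in S_\ell}w_{ij}(y_j+\tau_\ell g_{\ell,j})$.
4. Set $A_{\ell+1}=\{i\in A_\ell\setminus S_\ell:\hat\mu_i\ge\max_k\hat\mu_k-6\Delta_\ell\}$.
5. Remove from $Q$ every arm with $y_j<y^*-2\Delta_\ell$.
6. If $y_j<y^*-30\Delta_\ell$ for all $j\in S_\ell$, reset $A_{\ell+1}=\emptyset$.

Play stops after $T$ pulls. Rewards of older pool arms affect the parametric set only through Step 6, which can empty it but cannot otherwise change it. The analysis depends on this separation.

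### 4.1 Correlated Bias Case

With correlated biases, we end elimination early and estimate all remaining arms without further adaptation. Some of these estimates may be much too high, so we keep a list of the best-looking arms. We finish with the multi-armed bandit algorithm MOSS (Audibert and Bubeck 2009).

Given $m$ and $\epsilon_{\max}$, put

$$\delta=\sqrt{m/T},\qquad\rho=\max\{\epsilon_{\max},\ \delta m/d\}.$$

Let $L\ge0$ be the number of indices $\ell\ge1$ with $\Delta_\ell\ge\rho$.

**Algorithm 2: SPE with a Shortlist**

1. Run $L$ phases of Algorithm 1.
2. Partition $A_{L+1}$ into $D_0,\dots,D_K$, where $D_k$ is the $2^km$-core of $A_{L+1}\setminus(D_0\cup\dots\cup D_{k-1})$. Give each $i\in D_{k+1}$ its weight vector $\mathbf w_i$ on $D_k$.
3. For each $k<K$, collect $16\Lambda+1$ batches of $\lceil24d/\delta^2\rceil$ pulls. Each pull selects $j$ uniformly from $D_k$ and returns a reward $Y$. For $i\in D_{k+1}$, let $\tilde\mu_i$ be the median of the batch averages of $|D_k|w_{ij}Y$.
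4. Form a shortlist from $Q$, $D_0$, and the $m$ arms of $A_{L+1}\setminus D_0$ with the largest $\tilde\mu_i$ (all of them if there are fewer than $m$).
5. Run MOSS on the shortlist for the remaining rounds.

Note that $L\le\Lambda$ and $K\le\Lambda$.

## 5 Regret Analysis

We state the results first.

**Theorem 1.** *Run Algorithm 1 with $m=24d\Lambda$. For all features and every independent prior,*

$$\mathrm{BayesRegret}(T)\le C\big(\Lambda^{3/2}\sqrt{dT}+\epsilon_{\max}T\big).$$

*For an arbitrary prior, the same policy satisfies this bound with $\epsilon_{\max}\sqrt d$ in place of $\epsilon_{\max}$.*

The second statement recovers the known worst-case order, so SPE remains safe when independence fails.

**Theorem 2.** *Run Algorithm 2 with*

$$m=\Big\lceil\max\big\{3d,\ \sigma\sqrt{dT},\ d(\sigma^2T)^{1/3}\big\}\Big\rceil. \tag{5}$$

*For all features and every prior with correlation level at most $\sigma$,*

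$$\mathrm{BayesRegret}(T)\le C\big(\Lambda^3\sqrt{mT}+\epsilon_{\max}T\big).$$

*In particular, the regret is $\tilde O(d\sqrt T+d^{1/4}\sigma^{1/2}T^{3/4})+O(\epsilon_{\max}T)$.*

The last statement follows from $d(\sigma^2T)^{1/3}=(d^2)^{1/3}(\sigma\sqrt{dT})^{2/3}\le\max\{d^2,\sigma\sqrt{dT}\}$.

**Corollary 1.** *Let $d\le\sqrt N$, and let $M$ and $\epsilon_0$ be as in (1). The following Bayesian regrets are attainable.*

*(a) $\tilde O(\sqrt{MT/d})$, if $\epsilon_{\max}\le\epsilon_0$ and the prior is independent.*

*(b) $\tilde O(\sqrt{MT}/d^{1/3})$, if $\epsilon_{\max}\le\epsilon_0$ and the biases are centered and uncorrelated given $\theta$.*

*(c) $\tilde O(\sqrt{MT})$, if $\epsilon_{\max}\le\sqrt d\,\epsilon_0$ and the correlation level is at most $\sqrt M\,\epsilon_0$.*

*Proof.* Recall that $M\ge d^2$. Part (a) follows from Theorem 1. The choice (5) gives $m=O(M/d^{2/3})$ in (b) and $m=O(M)$ in (c), so these parts follow from Theorem 2. □

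For example, let $N=T^2$, $d=T^{1/4}$ and $\epsilon_{\max}=T^{-1/8}$. Both $\sqrt{NT}$ and $\epsilon_{\max}\sqrt d\,T$ are at least $T$. Theorem 2 gives $\tilde O(T^{7/8})$ for centered biases, even if each is correlated with $\sqrt T$ others.

The proofs have two steps. We first show that elimination works as long as the weighted biases $\langle\mathbf w_i,\boldsymbol\epsilon\rangle$ are small. We then control these quantities under each assumption on the prior. We use the following known result.

**Proposition 1** (Lattimore and Szepesvári 2020, Theorem 9.1). *On $k$ arms with 1-sub-Gaussian noise, the expected regret of MOSS over $n$ rounds is at most $39\sqrt{kn}$ plus the sum of the gaps.*

Our gaps are at most 2, so this regret is at most $41\sqrt{kn}$. For $k>n$, use the trivial bound $2n$.

### 5.1 High Probability Bound of Surviving Gaps

Lemma 1 is the exchange argument for maximum-volume submatrices, included for completeness.

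**Lemma 1.** *Every set $A$ has a $u$-core for every $u\ge2d$.*

*Proof.* Suppose $|A|>u$. Work in the span of the features of $A$, of dimension $d'\le d$. If $d'=0$, take zero weights. Otherwise start from a spanning subset $S$ of size $u$, and let $V=\sum_{j\in S}\mathbf x_j\mathbf x_j^\top$. Exchange an arm of $S$ for an arm of $A\setminus S$ as long as this multiplies $\det V$ by more than $1+1/u$.

For the final set and $i\in A\setminus S$, let $w_{ij}=\mathbf x_j^\top V^{-1}\mathbf x_i$ for $j\in S$. These weights reproduce $\mathbf x_i$ and depend linearly on it. Put $t=\|\mathbf w_i\|^2=\mathbf x_i^\top V^{-1}\mathbf x_i$ and $V'=V+\mathbf x_i\mathbf x_i^\top$. The matrix determinant lemma gives

$$\sum_{j\in S\cup\{i\}}\det(V'-\mathbf x_j\mathbf x_j^\top)=(u+1-d')\det V'=(u+1-d')(1+t)\det V.$$

By the stopping rule, the left side is at most $(u+2)\det V$. Hence $t\le(d'+1)/(u+1-d')\le3d/u$. □

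For the analysis, let the phases continue beyond round $T$. Draw in advance the average noise $\xi_{\ell,j}$ that arm $j$ would receive in phase $\ell$. Define the *free sequence* $\bar A_1,\bar A_2,\dots$ by running Algorithm 1 without Step 6, using the same $\boldsymbol\xi_\ell$ and $\mathbf g_\ell$. The actual set $A_\ell$ is always either $\bar A_\ell$ or empty. Along the free sequence, (4) gives

$$\hat\mu_i=\mu_i+\langle\mathbf w_i,\boldsymbol\xi_\ell\rangle+\tau_\ell\langle\mathbf w_i,\mathbf g_\ell\rangle+\langle\mathbf w_i,\boldsymbol\epsilon\rangle. \tag{6}$$

Lemma 2 bounds the errors that do not involve the biases.

**Lemma 2.** *With probability at least $1-1/T$, in every phase $\ell\le\Lambda$ of the free sequence, all the quantities $|\xi_{\ell,j}|$, $|\langle\mathbf w_i,\boldsymbol\xi_\ell\rangle|$ and $\tau_\ell|\langle\mathbf w_i,\mathbf g_\ell\rangle|$ are at most $\Delta_\ell$.*

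*Proof.* Condition on $\theta$, $\boldsymbol\epsilon$ and the earlier phases, which fixes the weights. We have $\|\mathbf w_i\|\le1$ and $\tau_\ell^2\|\mathbf w_i\|^2\le1/n_\ell$. Each variable is therefore sub-Gaussian with variance proxy $1/n_\ell$, and exceeds $\Delta_\ell$ in absolute value with probability at most $2e^{-4\Lambda}$. There are at most $3N\Lambda$ variables, and $6N\Lambda e^{-4\Lambda}\le1/T$. □

Call phase $\ell$ *accurate* if the bounds of Lemma 2 hold in it, $\epsilon_{\max}\le\Delta_\ell$, and $|\langle\mathbf w_i,\boldsymbol\epsilon\rangle|\le\Delta_\ell$ for all its weight vectors in the free sequence. In an accurate phase, $|y_j-r_j|\le\Delta_\ell$ and $|\hat\mu_i-\mu_i|\le3\Delta_\ell$.

**Lemma 3.** *Suppose phases $1,\dots,\ell$ are accurate. At the end of phase $\ell$:*

*(i) either $a\in A_{\ell+1}$, or $Q$ contains an arm with expected reward at least $r_a$;*

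*(ii) every arm of $A_{\ell+1}\cup Q$ has gap at most $90\Delta_\ell$.*

*Proof.* Both claims hold for $\ell=0$, and we use induction. First, the expected rewards within $A_\ell$ differ by at most $28\Delta_\ell$. This is clear for $\ell=1$. For $\ell>1$, Step 4 of the previous phase bounds the differences by $(6+2\cdot3+2)\Delta_{\ell-1}=28\Delta_\ell$.

(i) Step 5 never removes an arm with the largest expected reward in the pool. So it suffices to consider $a\in A_\ell\setminus S_\ell$. This arm passes Step 4, because $\hat\mu_a\ge\mu_a-3\Delta_\ell\ge\hat\mu_k-6\Delta_\ell$ for every $k$. If Step 6 discards it, then for any $j\in S_\ell$,

$$r_a\le y_j+29\Delta_\ell<y^*-\Delta_\ell.$$

The pool arm that attains $y^*$ is then better than $a$.

(ii) If $a\in A_\ell$, every core arm has expected reward at least $r_a-28\Delta_\ell$. Otherwise the pool already contains an arm as good as $a$. In both cases, (3) gives

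$$y^*\ge r_a-29\Delta_\ell\ge r^*-31\Delta_\ell.$$

An arm that survives Step 5 has expected reward at least $y^*-3\Delta_\ell$, so its gap is at most $34\Delta_\ell$. If $A_{\ell+1}\ne\emptyset$, Step 6 did not apply, so some core arm has expected reward at least $y^*-31\Delta_\ell$. All arms of $A_\ell$ then have gap at most $(31+31+28)\Delta_\ell$. □

Neither algorithm returns to a discarded arm, and phase $\ell$ uses at most $\ell mn_\ell$ pulls. Lemma 3 therefore has two consequences when all phases before $\ell$ are accurate:

$$\text{every arm pulled after phase }\ell-1\text{ has gap at most }180\Delta_\ell, \tag{7}$$

and, if $\ell\le\Lambda$,

$$\text{the regret of phases }1,\dots,\ell\text{ is at most }\sum_{k\le\ell}180\Delta_k\,kmn_k\le C\Lambda^2m/\Delta_\ell. \tag{8}$$

### 5.2 Bayesian Regret Bound for Independent Biases

*Proof of Theorem 1.* Suppose the prior is independent. Fix sets $B_1,\dots,B_{\ell-1}$ and $B$. Consider the event that the first $\ell-1$ cores of the free sequence are $B_1,\dots,B_{\ell-1}$ and that $\bar A_\ell=B$. It is determined by $\theta$, the Gaussian vectors, and the biases and noises of the arms in $B_1\cup\dots\cup B_{\ell-1}$. If the event is possible, this union is disjoint from $B$.

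Given $\theta$ and this event, the biases in $B$ are thus still independent and centered, and the weights of phase $\ell$ are fixed. Since $\|\mathbf w_i\|^2\le1/(8\Lambda)$, Hoeffding's inequality bounds the conditional probability of $|\langle\mathbf w_i,\boldsymbol\epsilon\rangle|>\epsilon_{\max}$ by $2e^{-4\Lambda}$. So, with probability at least $1-1/T$, all weighted biases in phases $\ell\le\Lambda$ are at most $\beta:=\epsilon_{\max}$ in absolute value.

For an arbitrary prior, Cauchy–Schwarz gives the same conclusion with $\beta:=\sqrt{3d}\,\epsilon_{\max}$.

In either case let $\gamma=\max\{\beta,\Lambda\sqrt{m/T}\}$. If $\gamma>1/2$, the trivial bound $2T$ suffices. Otherwise let $p$ be the last index with $\Delta_p\ge\gamma$. Then $p\le\Lambda$ and $\Delta_{p+1}<\gamma$. With probability at least $1-2/T$, phases $1,\dots,p$ are accurate. By (7) and (8),

$$\mathrm{BayesRegret}(T)\le C\Lambda^2m/\gamma+180\gamma T+4\le C'\big(\Lambda\sqrt{mT}+\beta T\big).$$

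Substituting $m=24d\Lambda$ completes the proof. □

### 5.3 Bayesian Regret Bound for Correlated Biases

We now analyze Algorithm 2 with the choice (5). We may assume $m\le T$, since otherwise Theorem 2 is trivial.

For any set $A$, apply the partition of Step 2 to $A$. Put $b_i=\langle\mathbf w_i,\boldsymbol\epsilon\rangle$ for $i\in A\setminus D_0$, and $b_i=0$ for all other arms. Define

$$H(A,\boldsymbol\epsilon)=|b_a|+\Big(\frac1m\sum_ib_i^2\Big)^{1/2}.$$

Lemma 4 shows that $H$ controls the quality of the shortlist. It involves no maximum over arms, which is why second moments will suffice.

**Lemma 4.** *Outside an event of probability at most $1/T$, if phases $1,\dots,L$ are accurate, then the shortlist contains an arm with gap at most $2\epsilon_{\max}+2\delta+H(\bar A_{L+1},\boldsymbol\epsilon)$.*

*Proof.* Condition on $\theta$, $\boldsymbol\epsilon$ and the first $L$ phases. For $i\in D_{k+1}$, the variable $|D_k|w_{ij}Y$ has mean $\mu_i+b_i$. Its second moment is at most $2|D_k|\,\|\mathbf w_i\|^2\le6d$. By Chebyshev's inequality, a batch average errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-2\Lambda}$. Hence, with probability at least $1-1/T$,

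$$|\tilde\mu_i-\mu_i-b_i|\le\delta\quad\text{for all }i\in A_{L+1}\setminus D_0.$$

If the shortlist contains an arm as good as $a$, then (3) proves the claim. Otherwise Lemma 3 gives $a\in A_{L+1}\setminus D_0$, so $A_{L+1}=\bar A_{L+1}$. There are then $m$ shortlisted arms with $\tilde\mu_i\ge\tilde\mu_a$. One of them has $b_i^2\le\frac1m\sum_kb_k^2$. For this arm $\mu_a-\mu_i\le2\delta+H$, and (3) applies. □

We cannot yet use (2) to bound $H$, because $\bar A_{L+1}$ depends on the biases. The next lemma removes this dependence at the cost of a constant factor.

For a set $A$, let $\Pi(A)$ be the orthogonal projection onto the span of the weight vectors of its $m$-core. It has rank at most $d$, and it is zero if there are no weight vectors. For any sequence of sets $\mathbf B=(B_1,\dots,B_{L+1})$, put

$$\mathbf u_\ell=\Pi(B_\ell)\boldsymbol\epsilon/\tau_\ell .$$

Let $J$ be the first $\ell\le L$ with $\|\mathbf u_\ell\|>1/\Lambda$, or $J=L+1$ if there is none. Define

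$$F(\mathbf B,\boldsymbol\epsilon)=\begin{cases}\Delta_J,&J\le L,\\ \min\{1,H(B_{L+1},\boldsymbol\epsilon)\},&J=L+1.\end{cases}$$

Then $0\le F\le1$, and $F$ depends on the sequence only through $B_1,\dots,B_J$.

Write $\mathbf g=(\mathbf g_1,\dots,\mathbf g_L)$ and $\bar{\mathbf A}=(\bar A_1,\dots,\bar A_{L+1})$. Let $\mathbf A^0(\mathbf g)$ be the sequence generated like $\bar{\mathbf A}$, but with the last term of (6) deleted. It is a function of $\theta$, the noises and $\mathbf g$. It is therefore independent of $\boldsymbol\epsilon$ given $\theta$.

**Lemma 5.** $\ \mathbb E F(\bar{\mathbf A},\boldsymbol\epsilon)\le e^2\,\mathbb E F(\mathbf A^0(\mathbf g),\boldsymbol\epsilon)+1/T.$

*Proof.* Condition on $\theta$, $\boldsymbol\epsilon$ and all the $\boldsymbol\xi_\ell$, so that only $\mathbf g$ is random. Compute $\mathbf u_\ell$ and $J$ along $\bar{\mathbf A}$, and set

$$\mathbf v_\ell=\mathbf u_\ell\mathbf 1\{\ell<J\},\qquad\mathbf g'_\ell=\mathbf g_\ell+\mathbf v_\ell .$$

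The vector $\mathbf v_\ell$ is a function of $\mathbf g_1,\dots,\mathbf g_{\ell-1}$, and $\sum_\ell\|\mathbf v_\ell\|^2\le L/\Lambda^2\le1/\Lambda$.

For $\ell<J$, the last two terms of (6) sum to $\tau_\ell\langle\mathbf w_i,\mathbf g'_\ell\rangle$. By induction, $\bar A_\ell=A^0_\ell(\mathbf g')$ for all $\ell\le J$. Writing $f(\cdot)=F(\mathbf A^0(\cdot),\boldsymbol\epsilon)$, we obtain $F(\bar{\mathbf A},\boldsymbol\epsilon)=f(\mathbf g')$.

Let

$$Z=\sum_{\ell\le L}\Big(\langle\mathbf v_\ell,\mathbf g_\ell\rangle+\tfrac12\|\mathbf v_\ell\|^2\Big).$$

The standard Gaussian density satisfies $\varphi(\mathbf z)e^{-\langle\mathbf v,\mathbf z\rangle-\|\mathbf v\|^2/2}=\varphi(\mathbf z+\mathbf v)$. Integrating over $\mathbf g_L,\dots,\mathbf g_1$ in this order gives $\mathbb E[f(\mathbf g')e^{-Z}]=\mathbb Ef(\mathbf g)$. Since $0\le f\le1$,

$$\mathbb Ef(\mathbf g')\le e^2\,\mathbb Ef(\mathbf g)+\mathbb P(Z>2).$$

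The martingale sum $\sum_\ell\langle\mathbf v_\ell,\mathbf g_\ell\rangle$ is sub-Gaussian with variance proxy $1/\Lambda$, and $Z>2$ forces it to exceed $3/2$. Hence $\mathbb P(Z>2)\le e^{-9\Lambda/8}\le1/T$. □

Lemma 6 applies the second-moment assumption to the sequence without biases.

**Lemma 6.** $\ \mathbb E F(\mathbf A^0(\mathbf g),\boldsymbol\epsilon)\le53\Lambda^3\delta.$

*Proof.* Let $W$ be a random positive semidefinite matrix with trace at most a constant $t$, independent of $\boldsymbol\epsilon$ given $\theta$. Then (2) implies

$$\mathbb E[\boldsymbol\epsilon^\top W\boldsymbol\epsilon]\le\sigma^2t. \tag{9}$$

Along $\mathbf A^0(\mathbf g)$, taking $W=\Pi(A^0_\ell)$ gives

$$\mathbb E\|\mathbf u_\ell\|^2\le\frac{\sigma^2d}{\tau_\ell^2}=\frac{24\Lambda\sigma^2d^2}{m\Delta_\ell^2}.$$

We have $\sum_{\ell\le L}\Delta_\ell^{-1}\le2/\rho\le2d/(m\delta)$. By Markov's inequality and (5),

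$$\sum_{\ell\le L}\Delta_\ell\,\mathbb P(J=\ell)\le\frac{48\Lambda^3\sigma^2d^3}{m^2\delta}=48\Lambda^3\delta\cdot\frac{\sigma^2Td^3}{m^3}\le48\Lambda^3\delta .$$

Next consider the partition of $A^0_{L+1}$. Each of its weight vectors has squared norm at most $3d/m$, and

$$\sum_{i\in D_{k+1}}\|\mathbf w_i\|^2\le2^{k+1}m\cdot\frac{3d}{2^km}=6d.$$

Set $\mathbf w_a=\mathbf 0$ if $a$ has no weight vector. Since $a$ depends only on $\theta$, inequality (9) applies both to $\mathbf w_a\mathbf w_a^\top$ and to $\sum_i\mathbf w_i\mathbf w_i^\top$. Jensen's inequality and $m\ge\sigma\sqrt{dT}$ give

$$\mathbb EH(A^0_{L+1},\boldsymbol\epsilon)\le\sigma\sqrt{3d/m}+\sigma\sqrt{6d\Lambda/m}\le5\sqrt\Lambda\,\delta.$$

Adding the two bounds proves the lemma. □

*Proof of Theorem 2.* The exceptional events of Lemmas 2 and 4 contribute at most 4 to the regret. Work outside them, and compute $\mathbf u_\ell$, $J$ and $F$ along $\bar{\mathbf A}$. Every phase $\ell<J$ is accurate, because $\epsilon_{\max}\le\rho\le\Delta_\ell$ and

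$$|\langle\mathbf w_i,\boldsymbol\epsilon\rangle|\le\tau_\ell\|\mathbf w_i\|\,\|\mathbf u_\ell\|\le n_\ell^{-1/2}\le\Delta_\ell.$$

By (8), the phases up to $\min\{J,L\}$ cost at most $C\Lambda^2m/\rho\le C\Lambda^2m/\delta$. There are two cases for the remaining rounds.

*Case $J\le L$.* By (7), they cost at most $180T\Delta_J=180TF$.

*Case $J=L+1$.* By (7), all remaining gaps are at most $180\Delta_{L+1}<180\rho$. Within the horizon, Step 3 of Algorithm 2 uses at most $\min\{T,C\Lambda^2d/\delta^2\}$ pulls. By the definition of $\rho$, it costs at most $C(\epsilon_{\max}T+\Lambda^2m/\delta)$. By Lemma 4, and because gaps are at most 2, the best shortlisted arm has gap at most $2\epsilon_{\max}+2\delta+2F$.

It remains to add the regret of MOSS relative to the best shortlisted arm. This quantity is nonnegative on every outcome. The shortlist has at most $(\Lambda+2)m$ arms, so Proposition 1 bounds its expectation by $C\sqrt{\Lambda mT}$.

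Since $m/\delta=\delta T=\sqrt{mT}$, we have shown

$$\mathrm{BayesRegret}(T)\le C\big(\Lambda^2\sqrt{mT}+\epsilon_{\max}T+T\,\mathbb EF(\bar{\mathbf A},\boldsymbol\epsilon)\big).$$

Lemmas 5 and 6 bound the last term by $C\Lambda^3\sqrt{mT}$. □

## 6 Lower Bound

In this section the noise is standard Gaussian, and the policy may know the prior. Define

$$\Phi=\min\Big\{T,\ \sqrt{NT},\ \sqrt{dT}+\epsilon_{\max}T+\min\big\{\epsilon_{\max}\sqrt d\,T,\ d^{1/4}\sigma^{1/2}T^{3/4}\big\}\Big\}.$$

**Theorem 3.** *Fix $2\le d\le N$, $T$ and $\epsilon_{\max}$.*

*(a) There are features and an independent prior under which every policy has Bayesian regret at least $c\min\{T,\sqrt{NT},\sqrt{dT}+\epsilon_{\max}T\}$.*

*(b) For every $\sigma\ge\epsilon_{\max}$, there are features and a prior with correlation level at most $\sigma$ under which every policy has Bayesian regret at least $c\,\Phi/\sqrt{\ln(2N)}$.*

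*In both parts $\|\theta\|\le1$, $\|\mathbf x_i\|\le1$, and the biases are centered given $\theta$.*

Lemma 7 is the classical argument of Auer et al. (2002).

**Lemma 7.** *Let $I$ be uniform on $\{1,\dots,v\}$, where $2\le v\le N$. Suppose all arms have the same fixed expected reward, except that arm $I$ is better by $h\le\frac12\sqrt{v/T}$. Then every policy has expected regret at least $hT/4$.*

*Proof.* Let $t_i$ be the expected number of pulls of arm $i$ when no arm is raised. The Kullback–Leibler divergence between that experiment and the one with $I=i$ is $t_ih^2/2$. By Pinsker's inequality, the expected number of pulls of arm $I$ is at most

$$\frac1v\sum_{i\le v}\Big(t_i+\frac{Th}{2}\sqrt{t_i}\Big)\le\frac Tv+\frac{Th}2\sqrt{T/v}\le\frac{3T}4.$$

Every other pull costs $h$. □

*Proof of Theorem 3.* (a) We use two priors.

For the first, give arms $1,\dots,d$ the standard basis vectors as features, and give the other arms zero features. Take $\boldsymbol\epsilon=\mathbf 0$ and $\theta=h\mathbf x_I$, with $v=d$ and $h=\frac12\min\{1,\sqrt{d/T}\}$. Lemma 7 gives regret at least $c\min\{T,\sqrt{dT}\}$.

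For the second, take $\theta=\mathbf 0$ and $\epsilon_i=h(U_i-1/N)$. Here the $U_i$ are independent Bernoulli variables with mean $1/N$, and $h=\frac12\min\{1,\epsilon_{\max},\sqrt{N/T}\}$. With probability $(1-1/N)^{N-1}\ge1/e$, exactly one $U_i$ equals 1, and its position is then uniform. Lemma 7 gives regret at least $c\min\{T,\epsilon_{\max}T,\sqrt{NT}\}$.

The harder of these two priors proves (a).

(b) Both priors above have correlation level at most $\epsilon_{\max}\le\sigma$. Put $q=\sigma\sqrt{dT}$, so that $d^{1/4}\sigma^{1/2}T^{3/4}=\sqrt{qT}$. If $q<2$, part (a) suffices. Otherwise let

$$v=\min\{N,\lceil q\rceil\},\qquad h=\frac{\min\{1,\sqrt{N/T},\epsilon_{\max}\sqrt d,\sqrt{q/T}\}}{4\sqrt{\ln(2N)}}.$$

We use nearly orthogonal features, as in Du et al. (2020). By Hoeffding's inequality and a union bound, there are $\mathbf x_1,\dots,\mathbf x_v\in\{\pm d^{-1/2}\}^d$ with

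$$|\mathbf x_i^\top\mathbf x_j|\le2\sqrt{\ln(2N)/d}\quad(i\ne j).$$

Give the other arms zero features. Let $I$ be uniform on $\{1,\dots,v\}$, and let $\zeta$ be an independent uniform sign. Set

$$\theta=h\mathbf x_I,\qquad\epsilon_I=0,\qquad\epsilon_j=\zeta h\,\mathbf x_I^\top\mathbf x_j\quad(j\ne I).$$

The biases are centered given $\theta$ and bounded by $\epsilon_{\max}$, and $|r_j|\le2h\le1$. Since $v\le2q$,

$$\|\boldsymbol\epsilon\|^2\le\frac{4h^2v\ln(2N)}{d}\le\frac{q^2}{2dT}\le\sigma^2,$$

so (2) holds. When $\zeta=-1$, arm $I$ has expected reward $h$ and all other arms have expected reward zero. As $h\le\frac12\sqrt{v/T}$, Lemma 7 gives regret at least $hT/8$. The hardest of the three priors proves (b). □

For given $\epsilon_{\max}$ and $\sigma$, one can choose the best of Algorithm 1, Algorithm 2, and MOSS on all arms. The optimal Bayesian regret, in the worst case over features and priors, is therefore as follows.

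- For independent priors it is $\tilde\Theta(\min\{T,\sqrt{NT},\sqrt{dT}+\epsilon_{\max}T\})$. The bounds match up to a constant once $\epsilon_{\max}\ge\Lambda^{3/2}\sqrt{d/T}$.
- For correlation level $\sigma\ge\epsilon_{\max}$ it lies between $\tilde\Omega(\Phi)$ and $\tilde O(\Phi+d\sqrt T)$. It is $\tilde\Theta(\Phi)$ whenever $\Phi\ge d\sqrt T$.

Every rate $\sqrt{MT}$ in (1) is at least $d\sqrt T$, so the second statement covers all of them. To make this explicit, let $\lambda\ge1$ satisfy $\lambda^2M\le\min\{N,T\}$. Then $\Phi\ge\lambda\sqrt{MT}$ if $\epsilon_{\max}\ge\lambda\sqrt d\,\epsilon_0$. The same holds if $\epsilon_{\max}\ge\lambda\epsilon_0$ and $\sigma\ge\lambda^2\sqrt M\epsilon_0$. Thus, up to logarithms and below the trivial rates $T$ and $\sqrt{NT}$, regret $\sqrt{MT}$ can be guaranteed exactly when $\epsilon_{\max}\le\epsilon_0$ or the conditions of Corollary 1(c) hold.

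## 7 Conclusion

We have shown that the $\sqrt d$ amplification of the bias in semi-parametric bandits is governed by the correlation level of the prior. For independent biases it disappears, which improves the bound of Ou et al. (2019) by a factor of $\sqrt d$ and gives the optimal order. For general priors, we found the optimal dependence on $\epsilon_{\max}$ and $\sigma\ge\epsilon_{\max}$ over the whole range of rates in their theorem.

Three questions remain. For correlated biases, our bounds need not match when $\Phi<d\sqrt T$. Algorithm 2, unlike Algorithm 1, needs upper bounds on $\epsilon_{\max}$ and $\sigma$. Finally, our guarantees are for elimination algorithms, and we do not know whether posterior sampling attains them.
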